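# Forecasters who compete for weight in a stacked Gibbs posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stacked Gibbs posterior gives every team in a forecast hub a weight, and that weight is easily read as a grade. We ask what teams will submit if they want a large weight, and how good the resulting ensemble is. Honest reporting is generally not an equilibrium, but the ensemble can gain from the distortion. Suppose that $C$ teams forecast an outcome in an interval of length $L$. For any joint distribution of their private information, every equilibrium ensemble has an expected continuous ranked probability score at most $4L/C$ above that of the best equally weighted pool the teams could build by cooperating, up to a vanishing sampling term. The order $1/C$ is sharp. For independent information of moderate strength we solve the large sample game. The equilibrium is unique, each weight equals the team's share of the total skill, and the ensemble attains exactly three quarters of that skill. An optimal pool of equally skilled honest teams attains less than $2/C$ of it. We also find the critical learning rate above which uninformed teams profit from gambling, exactly in the limit of many teams. Below it, the learning rate controls how far weakly informed teams exaggerate.

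## 1 Introduction

A forecast hub collects probabilistic forecasts from many teams, combines them, and reports how each team performed. Wadsworth and Niemi (2025), motivated by the FluSight competition, proposed the stacked Gibbs posterior (SGP) for the combination step. It updates a prior on the weights of a linear pool using the continuous ranked probability score (CRPS). Their application displays each team's weight through the season as a measure of that team's importance. In a competition, such a display gives the teams something to compete for. The CRPS is a proper scoring rule (Gneiting and Raftery, 2007), but a weight fitted with a proper score need not reward honesty.

Strategic forecasting has mostly been studied under two other rewards. The first is a prize for the best score, which induces exaggeration (Ottaviani and Sørensen, 2006; Lichtendahl and Winkler, 2007). The closest precedent for our work is Lichtendahl et al. (2013). In a model of point forecasts with common and private signals, they show that exaggeration can improve the average forecast. Frongillo et al. (2026) show that the extreme reports in a large contest can collectively reproduce a shared belief. The second reward is influence in an algorithm which tracks the best single expert (Roughgarden and Schrijvers, 2017; Freeman et al., 2020). For this reward, Frongillo et al. (2021) prove that exponential weights with a small learning rate are approximately truthful and compete with the best expert's beliefs.

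A stacking weight rewards a team for complementing the others, and the natural standard is then the best combination. Honest teams may fall well short of that standard, since linear pools of calibrated forecasts are underconfident (Ranjan and Gneiting, 2010). We know of no earlier equilibrium analysis of stacking weights. Our main guarantee needs no model for the signals and covers every equilibrium. Its benchmark is a pool of cooperatively chosen reports, which can be better than the best expert and than every honest pool.

Section 2 defines the game. Section 3 bounds the score of equilibrium ensembles and solves the case of independent information. Section 4 studies the effect of the learning rate and the prior. Section 5 discusses the results, and proofs are collected in the appendix.

## 2 Linear pooling with strategic forecasters

### 2.1 Reports and the stacked Gibbs posterior

An outcome $Y\in[0,L]$ is forecast by $C\ge2$ teams. Team $c$ sees a signal $Z_c$ with finitely many values, each of positive probability. The teams know the joint law of $(Y,Z_1,\dots,Z_C)$, but the hub need not. A *report* $P_c$ assigns a cumulative distribution function (CDF) on $[0,L]$ to each value of $Z_c$. The *honest* report is $F_c(x)=\Pr(Y\le x\mid Z_c)$. A *profile* is a list of $C$ reports. For $\omega=(w_1,\dots,w_C)$ in the simplex, the linear pool is $\bar P_\omega=\sum_c w_cP_c$.

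Write $(f,g)$ and $|f|$ for the inner product and norm of $L^2[0,L]$. For random functions put $\langle f,g\rangle=E(f,g)$ and $\|f\|^2=\langle f,f\rangle$. With $I_y(x)=1\{y\le x\}$ and $I=I_Y$, the score and its expectation are

$$\mathrm{CRPS}(P,y)=|P-I_y|^2,\qquad R(P)=\|P-I\|^2 .$$

Any two CDFs are at squared distance at most $L$.

The hub observes reports and outcomes for $n$ i.i.d. cases. Let $R_n(\omega)$ be the average CRPS of $\bar P_\omega$ over these cases. Given a prior $\pi$ and a learning rate $\eta>0$, the SGP is

$$\pi_n^{(\eta)}(d\omega)\propto\exp\{-\eta nR_n(\omega)\}\,\pi(d\omega).$$

As in Wadsworth and Niemi (2025), the ensemble is $\hat P=\bar P_{\hat\omega}$, where $\hat\omega=(\hat w_1,\dots,\hat w_C)$ is the posterior mean. Thus $R(\hat P)$ is the expected score on a new case given the training data. The sampling error of the weights is measured by

$$e_n=\sup_{\text{profiles}}\Big\{E\,R(\hat P)-\min_\omega R(\bar P_\omega)\Big\}.$$

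**Proposition 1.** *Let $\pi_r$ be the infimum of the prior masses of the $\ell_1$ balls of radius $r$ centered in the simplex. For every $r>0$,*

$$e_n\le L\sqrt{\frac{2\log(2C^2)}{n}}+2Lr+\frac{\log(1/\pi_r)}{\eta n}.$$

*In particular $e_n\to0$ for any fixed $\eta$ and any prior with full support.*

### 2.2 The weight game

In the *weight game*, each team chooses a report and uses it in every case. Its payoff is $u_c(P_1,\dots,P_C)=E\hat w_c$. The payoffs sum to one.

**Definition 1.** A distribution $\mu$ over profiles is a *$\delta$-equilibrium* if, for every team $c$ and every report $B_c$,

$$E_\mu\,u_c(B_c,P_{-c})\le E_\mu\,u_c(P_c,P_{-c})+\delta,$$

where $P_{-c}$ denotes the reports of the other teams.

This is approximate coarse correlated equilibrium. It includes all pure and mixed Nash equilibria, as well as the long run play of teams who use no-regret learning over many seasons. The sets of reports are compact by Helly's theorem, and the payoffs are continuous. A game with compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium (Glicksberg, 1952), so a $0$-equilibrium always exists.

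## 3 Equilibrium ensembles

The results of this section depend on the SGP only through $e_n$. They therefore apply to ordinary CRPS stacking as well.

### 3.1 Arbitrary information

**Theorem 1.** *Let the joint law of the signals and the outcome be arbitrary. Let $B=\sum_c a_cB_c$ be any linear pool of any reports. In every $\delta$-equilibrium,*

$$E\,R(\hat P)+E\|\hat P-B\|^2\le R(B)+4L\max_c a_c+3L\delta+15\sqrt{Le_n}. \tag{1}$$

The expectation is over the profile and the training data. With $a_c=1/C$, the benchmark is the best equally weighted pool available to a planner who knows the joint law and dictates every report. The equilibrium exceeds its score by at most $4L/C+o(1)$. Section 3.2 gives an example in which the excess tends to $L/(16C)$, so the order in $C$ cannot be improved.

The reason is that a team which could substantially improve the pool by changing its report would earn substantial weight by doing so. The weights sum to one, so in equilibrium few teams can have such an opportunity.

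The planner's reports need not be honest. As a result, competition can beat honesty by a margin which does not shrink as the hub grows.

**Corollary 1.** *Suppose that the signals are i.i.d. given $Y$. Suppose also that, for some $0<\beta<1$, each conditional law of $Y$ given $Z_1$ is at least $\beta$ times the marginal law $F$. Put $v=\|F_1-F\|^2$, and let $R_{\rm hon}$ be the expected score of the optimally weighted pool of honest reports. In every $\delta$-equilibrium,*

$$E\,R(\hat P)\le R_{\rm hon}-3\beta^2v+\frac{17L}{4C}+3L\delta+15\sqrt{Le_n}.$$

For example, let $Y$ be $0$ or $L$ with equal probability, and let each signal equal $Y$ with probability $q\in(1/2,1)$ and $L-Y$ otherwise. The proof shows that every honest pool has score at least $4q^2(1-q)^2L$. For large $n$, every Nash equilibrium has score at most $(1-q)^2L+O(L/C)$. The limiting improvement is a factor of $4q^2$.

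### 3.2 Independent information

Now suppose that there is a public signal $Z_0$, which is a function of each $Z_c$, and that the $Z_c$ are independent given $Z_0$. The outcome may depend on the signals in any way. Let $F_0$ be the CDF of $Y$ given $Z_0$, and call $R(F_0)-R(P)$ the *skill* of $P$. Define

$$h_c=F_c-F_0,\qquad v_c=\|h_c\|^2,\qquad H=\sum_ch_c,\qquad V=\sum_cv_c,\qquad s_c=\frac{v_c}{V}.$$

Here $v_c$ is the skill of team $c$ when it is honest, and $s_c$ is its share of the total. We show in the appendix that every pool $P$ has skill

$$V-\|P-F_0-H\|^2, \tag{2}$$

so no pool has skill above $V$.

**Theorem 2.** *Suppose that every $v_c$ is positive and that every*

$$P_c^*=F_0+\frac{F_c-F_0}{2s_c} \tag{3}$$

*takes values in the set of CDFs.*

*(a) Reporting $P_c^*$ gives team $c$ a payoff of at least $s_c-2\sqrt{s_ce_n/V}$, whatever the others report. The profile $(P_1^*,\dots,P_C^*)$ is a $2\sqrt{Ce_n/V}$-equilibrium.*

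*(b) Let $e_n\to0$ and $\delta_n\to0$. Along every sequence of $\delta_n$-equilibria,*

$$P_c\to P_c^*,\qquad \hat w_c\to s_c,\qquad \hat P\to F_0+H/2$$

*in probability. The expected skill of the ensemble tends to $3V/4$.*

The hypothesis on (3) says that the density of $F_c$ with respect to $F_0$ is at least $1-2s_c$. For given shares it holds when the private signals are weak enough. No such condition is placed on the reports a team may choose.

A team with less than half of the total skill exaggerates its information, and a team with more than half understates it. The resulting ensemble moves exactly halfway from the public forecast to $F_0+H$. The same arithmetic gives a monopolist facing linear demand half the efficient output and society three quarters of the efficient surplus. Here the fraction is the same for every number of competitors and every division of skill.

By comparison, an honest pool has skill $V\sum_cs_c(2w_c-w_c^2)$. With equal shares its maximum is $(2C-1)V/C^2$, so ten honest teams realize 19% of $V$ while ten competing teams realize 75%. Competition can also do harm. If $s_1>3/4$, the equilibrium ensemble is worse than the honest forecast of team 1 alone.

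Theorem 2 also shows that the order in (1) is sharp. Let the $Z_c$ be independent uniform signs, let $Y\in\{0,L\}$, and put

$$\Pr(Y=0\mid Z_1,\dots,Z_C)=\frac12+\frac1{2C}\sum_cZ_c .$$

On $[0,L)$ we have $h_c=Z_c/(2C)$ and $P_c^*=1/2+Z_c/4$, and $V=L/(4C)$. The equal pool of the reports $(1+Z_c)/2$ has skill $V$. Every sequence of equilibria therefore falls short of it by $V/4=L/(16C)$ in the limit.

## 4 The learning rate and the prior

In section 3 the choice of $\eta$ and $\pi$ disappears in the limit. It does matter when the reports differ by no more than the data can resolve, because a team can then gain weight through luck.

### 4.1 No private information

Suppose that $(Z_1,\dots,Z_C)$ is independent of $Y$, whose CDF $F$ is not a point mass. All honest teams report $F$. Define an operator on $L^2[0,L]$ by

$$Tf(x)=\int_0^L\{F(x\wedge x')-F(x)F(x')\}f(x')\,dx' .$$

Then $(f,Tf)=\operatorname{Var}(f,I_Y)$. Let $\Lambda>0$ be the largest eigenvalue of $T$.

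**Theorem 3.**

*(a) If $\eta\le2/L$, honest reporting is a Nash equilibrium for every prior and every $n$.*

*(b) Let $\pi$ be $\mathrm{Dirichlet}(\lambda,\dots,\lambda)$ with $\lambda>0$. If*

$$\eta<\eta^*:=\frac{\lambda+1}{2\Lambda},$$

*there is an $n_0$ such that, for all $n\ge n_0$, every unilateral departure from honesty strictly lowers the payoff.*

*(c) For the same prior, if $C\ge3$ and $\eta>\eta^*C/(C-2)$, there is no $n\ge1$ for which honest reporting is a Nash equilibrium.*

Thus $\eta^*$ is the exact boundary of the learning rates which sustain honesty in hubs of every size. The constant in (a) is also sharp. For $F$ uniform on $\{0,L\}$ we have $\Lambda=L/4$, so (c) applies to any $\eta>2/L$ when $\lambda$ is small and $C$ is large. This constant coincides with the mixability constant of the CRPS (V'yugin and Trunov, 2019).

For a sense of scale, take the law $0.65N(3,1)+0.35N(6.5,1)$ from the first simulation of Wadsworth and Niemi (2025), truncated to a wide interval. Testing $T$ on the indicator of $[3,6.5]$ gives $\Lambda>0.5$, while $\Lambda\le\operatorname{tr}T=E|Y-Y'|/2<1.4$ for an independent copy $Y'$. Their settings $C=6$, $\lambda=1$ and $\eta=15$ fall under (c). If six teams all reported the true law, each could raise its expected weight by switching to a false one. The value $\lambda=50$, which they use elsewhere to regularize toward equal weights, puts the same learning rate under (b).

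### 4.2 Weak private information

Let the signals be independent with fixed laws. Let the CDF of $Y$ given all of them be

$$F+\epsilon\sum_ch_c(Z_c), \tag{4}$$

where $Eh_c(Z_c)=0$. Each $h_c(z)$ is assumed to be the distribution function of a signed measure with total mass zero and bounded density with respect to $F$. The honest report is now $F+\epsilon h_c$.

**Theorem 4.** *Let $\pi$ be $\mathrm{Dirichlet}(\lambda,\dots,\lambda)$, let $\eta<\eta^*$, and fix $n\ge n_0$, with $n_0$ from theorem 3(b) at $\epsilon=0$. Put*

$$M=\frac{C\lambda+2}{2}\left(\lambda+1-\frac{2\eta(C-2)}{C}\,T\right)^{-1}.$$

*For small $\epsilon>0$, the functions $P_c^\epsilon=F+\epsilon Mh_c$ are reports. Every best response to $P_{-c}^\epsilon$ lies within $O(\epsilon^{3/2})$ of $P_c^\epsilon$ and improves on its payoff by $O(\epsilon^3)$. The ensemble of these reports is*

$$\hat P=F+\frac\epsilon C\sum_cMh_c+O(\epsilon^2).$$

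The proof shows that a report $F+\epsilon g$ with fixed $g\ne Mh_c$ loses an amount of order $\epsilon^2$. The error in the equilibrium condition is therefore of smaller order than the stakes.

For a binary outcome, $M$ acts on the $h_c$ as a scalar, obtained by replacing $T$ with $\Lambda$. This scalar equals $C$ when

$$\eta=\frac{C(\lambda+2)-2}{4(C-2)\Lambda},$$

which is below $\eta^*$ whenever $C>4+2/\lambda$. At this learning rate the teams' exaggeration cancels the dilution caused by pooling. The ensemble then agrees to first order with (4), the forecast of someone who sees every signal.

## 5 Discussion

Competition for SGP weights generally produces dishonest reports, but in a large hub it produces an ensemble nearly as good as the best cooperative equally weighted pool. The weights can also keep a useful meaning, since in theorem 2 they converge to the shares of honest skill. The individual reports are less useful. The skill of $P_c^*$ is $v_c\{1/s_c-1/(4s_c^2)\}$, which is negative when $s_c<1/4$. A hub which ranks teams both by score and by weight thus gives them conflicting incentives.

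Some quantitative questions remain. The best constant in front of $L/C$ in (1) lies between $1/16$ and $4$. For a fixed hub size, theorem 3 leaves a gap of a factor $C/(C-2)$. Theorem 4 gives an approximate equilibrium and does not claim uniqueness. The model also assumes bounded outcomes, i.i.d. cases and reports which stay fixed through the season. Teams who react to interim weights, and the discounted risk used for FluSight, are not covered.

## 6 Appendix: Proofs

We repeatedly use the identity

$$R(Q)-R(P)=-2\langle I-P,Q-P\rangle+\|Q-P\|^2. \tag{5}$$

If $P$ minimizes $R$ over a convex set containing $Q$, it gives

$$\langle I-P,Q-P\rangle\le0,\qquad \|Q-P\|^2\le R(Q)-R(P). \tag{6}$$

### 6.1 Proof of proposition 1

We have $R_n(\omega)=\omega^\top\Gamma_n\omega$, where each entry of $\Gamma_n$ averages $n$ independent copies of $(P_c-I,P_d-I)\in[0,L]$. Hoeffding's maximal inequality gives

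$$E\sup_\omega|R_n(\omega)-R(\bar P_\omega)|\le L\sqrt{\log(2C^2)/(2n)} .$$

The Gibbs posterior minimizes $\int R_n\,d\rho+\mathrm{KL}(\rho\,\|\,\pi)/(\eta n)$ over distributions $\rho$ (Bissiri et al., 2016). Compare it with $\pi$ conditioned on the ball of radius $r$ around a minimizer of $R_n$. Since $R_n$ is convex and $2L$-Lipschitz in $\ell_1$,

$$R_n(\hat\omega)\le\min_\omega R_n(\omega)+2Lr+\log(1/\pi_r)/(\eta n).$$

The two displays prove the bound. Finally, cover the simplex by finitely many open balls of radius $r/2$. Every ball of radius $r$ contains one of them, so full support implies $\pi_r>0$. ∎

### 6.2 Proof of theorem 1

We test each team against one fixed deviation and add the inequalities, as in the smoothness method of Roughgarden (2015). The inequality for one team is the following.

**Lemma 1.** *Fix the reports of all teams but one. When that team reports $A$, let $P$ be a pool which gives it weight $w$ and whose expected score is within $e$ of the best pool's. Define $P'$, $t$ and $e'$ in the same way when it reports $A'$. With $\sigma=\sqrt{(e+e')/L}$,*

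$$2\langle I-P,A'-P\rangle\le L(w+3t+10\sigma).$$

*Proof.* Put $D=\langle I-P,A'-P\rangle$. Since $D\le L$, we may assume that $t<2/3$ and $\sigma<1$. Let $\mathcal K$ and $\mathcal K'$ be the sets of pools under the two profiles. Write $P=wA+(1-w)G$ and $P'=tA'+(1-t)G'$, where $G$ and $G'$ are pools of the other teams' reports. Both $G$ and $G'$ belong to $\mathcal K\cap\mathcal K'$.

For $Q\in\mathcal K$ and $0<r\le1$, applying (5) to $P+r(Q-P)$ gives $2\langle I-P,Q-P\rangle\le rL+e/r$. Take $r=\sigma$, or let $r\to0$ if $\sigma=0$. The same argument applies to $P'$. Hence

$$\langle I-P,A-P\rangle\le\sigma L,\qquad \langle I-P',A'-P'\rangle\le\sigma L. \tag{7}$$

We first show that no pool in $\mathcal K'$ is much better than $P$. We have

$$G'-P'=t(G'-A')=-\frac t{1-t}(A'-P').$$

By (5), (7) and $t<2/3$, it follows that $R(G')-R(P')\le L(6t\sigma+t^2)$. Also $R(P)\le R(G')+e$. Every $Q\in\mathcal K'$ has $R(Q)\ge R(P')-e'$, and so

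$$R(P)-R(Q)\le L(\sigma^2+6t\sigma+t^2). \tag{8}$$

Next take any $r\in(0,1]$ with $r\ge\max(w,t,\sigma)$, and let $Q=rA'+(1-r)G\in\mathcal K'$. Since $Q-P=w(A'-A)+(r-w)(A'-G)$, we have $\|Q-P\|^2\le r^2L$. We can also write

$$Q-P=r(A'-P)-k(A-P),$$

where $k=(1-r)w/(1-w)\in[0,w]$, or $k=0$ if $w=1$. By (5) and (7),

$$R(P)-R(Q)\ge2rD-2w\sigma L-r^2L .$$

Combining this with (8) and dividing by $r$ gives $2D\le L(r+t+9\sigma)$. Let $r$ decrease to $\max(w,t,\sigma)\le w+t+\sigma$. ∎

To prove the theorem, draw a profile from the equilibrium and draw the training data. Let $t_c$ be the weight which team $c$ would receive on the same data if it alone switched to $B_c$. Apply lemma 1 with $P=\hat P$ and $A'=B_c$, and call the resulting error term $\sigma_c$. By (5),

$$R(\hat P)+\|\hat P-B\|^2-R(B)=2\sum_ca_c\langle I-\hat P,B_c-\hat P\rangle\le L\sum_ca_c(\hat w_c+3t_c+10\sigma_c).$$

The equilibrium condition gives $Et_c\le E\hat w_c+\delta$, and Jensen's inequality gives $E\sigma_c\le\sqrt{2e_n/L}$. Since $\sum_ca_c\hat w_c\le\max_ca_c$ and $10\sqrt2<15$, taking expectations proves (1). ∎

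### 6.3 Proof of corollary 1

By assumption $F_c=\beta F+(1-\beta)B_c$, where $B_c$ is a report with mean $F$. On centered square integrable functions of $Y$, define the positive semidefinite operator $\mathcal Ag=E[E\{g(Y)\mid Z_1\}\mid Y]$. We have $E\{g(Y)\mid Z_1\}=(1-\beta)\int g\,dB_1$. Jensen's inequality therefore places the spectrum of $\mathcal A$ in $[0,(1-\beta)^2]$.

Put $J_x=I(x)-F(x)$, so that $v=\int E(J_x\,\mathcal AJ_x)\,dx$. Given $Y$, every honest pool has mean $F(x)+\mathcal AJ_x$ at $x$. The equal pool $B$ of the $B_c$ has conditional mean $F(x)+\mathcal AJ_x/(1-\beta)$ and conditional variance at most $1/(4C)$. Thus

$$R_{\rm hon}\ge\int E(J_x-\mathcal AJ_x)^2\,dx,\qquad R(B)\le\int E\Big(J_x-\frac{\mathcal AJ_x}{1-\beta}\Big)^2dx+\frac L{4C}.$$

For $0\le\alpha\le(1-\beta)^2$,

$$(1-\alpha)^2-\Big(1-\frac\alpha{1-\beta}\Big)^2=\frac{\alpha\beta}{1-\beta}\Big(2-\alpha-\frac\alpha{1-\beta}\Big)\ge\alpha\beta^2\,\frac{3-\beta}{1-\beta}\ge3\beta^2\alpha .$$

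The spectral theorem gives $R(B)\le R_{\rm hon}-3\beta^2v+L/(4C)$, and theorem 1 finishes the proof. In the binary example $\beta=2(1-q)$, $\mathcal A=(2q-1)^2$ and $EJ_x^2=1/4$, which gives the values stated after the corollary. ∎

### 6.4 Proof of theorem 2

Let $\mathcal H_0$ be the space of random functions determined by $Z_0$. Let $\mathcal H_c$ be the space of those determined by $Z_c$ which have mean zero given $Z_0$. Conditional independence makes $\mathcal H_0,\dots,\mathcal H_C$ mutually orthogonal, and $h_c\in\mathcal H_c$. The projection of $I-F_0$ onto their sum is $H$. This proves (2).

Any report can be written as $P_d=F_0+b_d+g_d$ with $b_d\in\mathcal H_0$ and $g_d\in\mathcal H_d$. Put $f_c^*=h_c/(2s_c)$, so that

$$\langle H,f_c^*\rangle=\frac V2,\qquad\|f_c^*\|^2=\frac V{4s_c}.$$

*(a)* In an arbitrary profile, replace the report of team $c$ by $P_c^*$. Let $w^{(c)}$ be a vector of optimal weights for the new profile, and let $F_0+f$ be the optimal pool. Put $\Delta_c=\|f-H/2\|^2$. By (6), $\langle H-f,f_c^*\rangle\le\langle H-f,f\rangle$. Since $f_c^*$ is orthogonal to $P_d-F_0$ for every $d\ne c$, this reads

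$$\frac V2-w_c^{(c)}\frac V{4s_c}\le\frac V4-\Delta_c .$$

Thus $w_c^{(c)}\ge s_c(1+4\Delta_c/V)$. The same orthogonality shows that the SGP for the new profile satisfies

$$|\hat w_c-w_c^{(c)}|\,\|f_c^*\|\le\|\hat P-F_0-f\| .$$

By (6), the right side has expectation at most $\sqrt{e_n}$. Therefore

$$u_c(P_c^*,P_{-c})\ge s_c+\frac{4s_c}V\Delta_c-2\sqrt{s_ce_n/V}. \tag{9}$$

This proves the guarantee. Since payoffs sum to one, a team which leaves the profile (3) gains at most $2\sum_d\sqrt{s_de_n/V}\le2\sqrt{Ce_n/V}$.

*(b)* Average (9) over a $\delta_n$-equilibrium and sum over $c$. The left sides add up to at most $1+C\delta_n$, and $\sum_cs_c=1$. Hence $E\Delta_c\to0$ for every $c$. To prove convergence of the reports, it now suffices to show that any deterministic sequence of profiles with $\sum_c\Delta_c\to0$ converges to (3).

By orthogonality,

$$\Delta_c=\big\|(w_c^{(c)}-s_c)f_c^*\big\|^2+\sum_{d\ne c}\big\|w_d^{(c)}g_d-h_d/2\big\|^2+\Big\|\sum_{d\ne c}w_d^{(c)}b_d\Big\|^2 .$$

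Along the sequence, $w_c^{(c)}\to s_c$ and $w_d^{(c)}g_d\to h_d/2$ for $d\ne c$. In particular $\|g_d\|$ is eventually bounded away from zero. With $p_d=\|h_d\|/(2\|g_d\|)$, it follows that $w_d^{(c)}-p_d\to0$ for $d\ne c$. Thus $\sum_{d\ne c}(p_d-s_d)\to0$ for every $c$.

The linear map $(x_d)_d\mapsto(\sum_{d\ne c}x_d)_c$ is invertible for $C\ge2$. So $p_d\to s_d$, and then $g_d\to f_d^*$. The $b_d$ are bounded, so $\sum_{d\ne c}s_db_d\to0$ for every $c$. Inverting the same map gives $b_d\to0$. This proves that $P_d\to P_d^*$.

At the profile (3), the proof of (a) shows that each optimal weight is at least $s_c$, and hence equal to $s_c$. If $\max_c\|P_c-P_c^*\|\le\rho$, then replacing the $P_c$ by the $P_c^*$ changes the expected score of each pool by at most $2\sqrt L\rho$. By (6), the SGP weights at such a profile satisfy

$$E\Big\|\sum_c(\hat w_c-s_c)f_c^*\Big\|^2\le e_n+4\sqrt L\rho .$$

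So $\hat w_c\to s_c$ and $\hat P\to F_0+H/2$ in probability. By (2) and bounded convergence, the expected skill tends to $3V/4$. ∎

### 6.5 Proof of theorem 3

We begin with a property of tilted beta distributions.

**Lemma 2.** *Fix $\lambda,b>0$ and $t\ge0$. Let $m(x)$, $U(x)$ and $W(x)$ be the means of $w$, $w(1-w)$ and $w^2(1-w)$ under the density*

$$p(w)\propto w^{\lambda-1}(1-w)^{b-1}e^{xw-tw^2/2},\qquad0<w<1.$$

*Then*

$$(\lambda+b)m-\lambda=xU-tW,\qquad U'\le\frac W{\lambda+1},\qquad|(\log W)'|\le1 .$$

*Proof.* Put $r(w)=b/(1-w)-x+tw$, which is increasing. Let $\nu$ denote expectation under the density $w(1-w)p(w)/U$. The derivative of $w^{k+1}(1-w)p(w)$ is $w^k(1-w)p(w)\{\lambda+k-wr(w)\}$, and it integrates to zero. Taking $k=0$ and $k=1$ gives

$$\lambda(1-m)=U\nu(r),\qquad\lambda+1=\nu(wr).$$

The first equation rearranges to the first claim. Two increasing functions of $w$ have nonnegative covariance, so

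$$\lambda+1\ge\nu(w)\nu(r)=\frac{\lambda W(1-m)}{U^2}.$$

Since $U\le m(1-m)$, we get $\lambda W\le(\lambda+1)mU$. Hence $U'=W-mU\le W/(\lambda+1)$. Finally, $(\log W)'$ is the difference of two means of $w\in[0,1]$. ∎

Suppose now that team $c$ reports $F+f(Z_c)$ and that the others report $F$. Condition on the training signals, and let $f_j$ be the value of $f$ in case $j$. Put $\kappa=2\eta\Lambda$ and

$$X_j=2\eta(f_j,I_{Y_j}-F),\qquad\xi=\sum_jX_j,\qquad t=2\eta\sum_j|f_j|^2 .$$

The $X_j$ are independent and centered, and $E\xi^2\le\kappa t$. The posterior of $w=w_c$ is its marginal prior reweighted by $\exp(w\xi-tw^2/2)$. The honest payoff is the prior mean of $w$.

*(a)* The variable $X_j$ lies in an interval of length at most $2\eta\sqrt L|f_j|$. Its variance under any exponential tilt is thus at most $\eta^2L|f_j|^2$. The function $\psi(w)=\log Ee^{w\xi}$ therefore has $\psi'(0)=0$ and $\psi''\le\eta Lt/2\le t$. So $\psi(w)-tw^2/2$ is nonincreasing on $[0,1]$.

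Reweighting by a nonincreasing function cannot raise a mean. Hence $\hat w_c\le\tilde m(\xi)$, where $\tilde m(\xi)$ is the mean of the prior reweighted by $e^{w\xi-\psi(w)}$. This is an ordinary posterior mean in the exponential family generated by $\xi$, and the true parameter is $w=0$. The function $\tilde m$ is nondecreasing, and the family is stochastically increasing in $w$. Therefore

$$E\hat w_c\le E_0\tilde m(\xi)\le\int E_w\tilde m(\xi)\,\pi(dw)=\int w\,\pi(dw).$$

*(b)* Here $\kappa<\lambda+1$. Choose $d>0$ so small that $\kappa e^{2a}<\lambda+1$, where $a=2\eta\sqrt Ld$. We use lemma 2 with $b=(C-1)\lambda$, so that $\hat w_c=m(\xi)$.

First suppose that $\max_z|f(z)|\le d$, which gives $|X_j|\le a$. We use the leave-one-out argument of Stein's method. With $\xi_j=\xi-X_j$, independence and lemma 2 give

$$E\,X_jU(\xi)=E\,X_j^2\int_0^1U'(\xi_j+rX_j)\,dr\le\frac{e^a\,EX_j^2\;EW(\xi_j)}{\lambda+1}\le\frac{e^{2a}\,EX_j^2\;EW(\xi)}{\lambda+1}.$$

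Summing over $j$ and using the identity in lemma 2, we obtain

$$C\lambda\Big(E\hat w_c-\frac1C\Big)\le t\,EW(\xi)\Big(\frac{\kappa e^{2a}}{\lambda+1}-1\Big).$$

The right side is never positive, and it is negative when $t>0$. If $f\ne0$, then $t>0$ with positive probability. Such a deviation is therefore strictly unprofitable for every $n$.

Now suppose that $\max_z|f(z)|>d$. Then $t\ge2\eta d^2N$, where $N$ is the smallest number of times that a value of $Z_c$ occurs in the sample. This bound does not depend on $f$, and it tends to infinity in probability. Comparing the posterior masses of $\{w>1/(2C)\}$ and $\{w\le1/(4C)\}$ gives

$$\hat w_c\le\frac1{2C}+\min\left\{1,\frac{\exp\{|\xi|-3t/(32C^2)\}}{\pi(w\le1/(4C))}\right\}.$$

Since $E\xi^2\le\kappa t$ given the signals, Chebyshev's inequality shows that the expectation of the last term tends to zero uniformly in $f$. The payoff is thus below $1/C$ for all $n$ beyond some $n_0$.

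*(c)* For a small bounded function $\ell$ of the weights, Taylor expansion gives

$$\frac{E_\pi\,w e^\ell}{E_\pi\,e^\ell}=\frac1C+\operatorname{Cov}_\pi(w,\ell)+\frac12E_\pi\Big[\Big(w-\frac1C\Big)(\ell-E_\pi\ell)^2\Big]+O(\sup|\ell|^3). \tag{10}$$

Let $\tau_2$ and $\tau_3$ be the second and third central moments of $w\sim\mathrm{Beta}(\lambda,(C-1)\lambda)$. Then

$$\tau_3=\frac{2(C-2)\tau_2}{C(C\lambda+2)},\qquad\operatorname{Cov}_\pi(w,w^2)=\frac{2(\lambda+1)\tau_2}{C\lambda+2}.$$

Define the operator

$$K=\operatorname{Cov}_\pi(w,w^2)-2\eta\tau_3T=\frac{2\tau_2}{C\lambda+2}\Big(\lambda+1-\frac{2\eta(C-2)}CT\Big). \tag{11}$$

Fix $n$ and let $f$ be nonrandom. Applying (10) to $\ell=w\xi-tw^2/2$ gives

$$E\hat w_c=\frac1C-\eta n(f,Kf)+O(|f|^3).$$

Let $\phi$ be an eigenfunction of $T$ with eigenvalue $\Lambda$. The hypothesis of (c) says that $(\phi,K\phi)<0$, so a small multiple of $\phi$ is profitable if it is allowed.

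For any $g\in L^2[0,L]$, the function $Tg$ is the distribution function of the signed measure $(g,I_y-F)\,dF(y)$. This measure has total mass zero and bounded density with respect to $F$. Hence $F+\epsilon\phi=F+\epsilon T\phi/\Lambda$ is a CDF for small $\epsilon$. ∎

### 6.6 Proof of theorem 4

Since $\eta<\eta^*$, the operator $K$ in (11) is bounded below by a positive multiple of the identity, and $M=\tau_2K^{-1}$. By (11), $Mh_c(z)$ is a linear combination of $h_c(z)$ and $TMh_c(z)$. Both are distribution functions of signed measures with total mass zero and bounded density with respect to $F$. So $P_c^\epsilon$ is a report for small $\epsilon$.

Let team $c$ report $F+f_c$, and let $f_d=\epsilon Mh_d$ for $d\ne c$. Put $\rho=\|f_c\|+\epsilon$. Up to a term free of $\omega$, the exponent of the SGP is $\ell=\ell_1+\ell_2$, where

$$\ell_1=\sum_dw_d\xi_d,\qquad\xi_d=2\eta\sum_j(f_{d,j},I_{Y_j}-F),\qquad\ell_2=-\eta\sum_j\Big|\sum_dw_df_{d,j}\Big|^2 .$$

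Here $f_{d,j}$ is the value of $f_d$ in case $j$. Since $n$ is fixed and the signal sets are finite, $\ell_1=O(\rho)$ and $\ell_2=O(\rho^2)$ uniformly over the data.

The $f_d$ are independent, and all except possibly $f_c$ are centered. By (4),

$$E\xi_d=2\eta n\epsilon\langle f_d,h_d\rangle,\qquad E\ell_2=-\eta n\sum_dw_d^2\|f_d\|^2 .$$

The law of the training data is within $O(\epsilon)$ in total variation of its law at $\epsilon=0$, so

$$E\xi_d\xi_{d'}=4\eta^2n\langle f_d,Tf_d\rangle1\{d=d'\}+O(\rho^3).$$

Substitute these into (10) and collect the terms involving $f_c$. They are

$$\eta n\big\{2\epsilon\tau_2\langle f_c,h_c\rangle-\langle f_c,Kf_c\rangle\big\}+O(\rho^3).$$

Completing the square, with $g=f_c-\epsilon Mh_c$, gives

$$u_c(F+f_c,P_{-c}^\epsilon)-u_c(P_c^\epsilon,P_{-c}^\epsilon)=-\eta n\langle g,Kg\rangle+O(\|g\|^3+\epsilon^3). \tag{12}$$

The payoff is jointly continuous in $(f_c,\epsilon)$, and the set of reports is compact. By theorem 3(b), the only best response at $\epsilon=0$ is $f_c=0$. Hence best responses exist and tend to $0$ uniformly as $\epsilon\to0$.

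At a best response the left side of (12) is nonnegative. For small $\epsilon$ the term $O(\|g\|^3)$ is absorbed by half of the negative quadratic term. It follows that $\|g\|=O(\epsilon^{3/2})$ and that the gain is $O(\epsilon^3)$.

Finally, at the profile $(P_1^\epsilon,\dots,P_C^\epsilon)$ we have $\ell=O(\epsilon)$. Thus $\hat w_c=1/C+O(\epsilon)$ by (10), which gives the expansion of $\hat P$. ∎
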